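# Honesty, Extortion, and Burned Deposits: Exact Limits on Contracting over Off-chain Facts among Risk-neutral Parties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice buys a physical good from Bob through a smart contract that cannot see the delivery. Goharshady showed that if both are rational and nobody else takes part, auxiliary contracts let Bob extort Alice. We determine how much honesty, and whose, removes this obstacle, for any number of parties and any zero-sum payment rule over finitely many off-chain states. Parties are risk-neutral, have no budget limits, and are privately either honest or rational according to a known prior. Arbitrary auxiliary contracts are allowed, including confidential ones. We optimize over all finite contracts whose protocol makes the intended payments and is an equilibrium in every state.

When everyone sees the state, the least possible extortion is exactly the probability that nobody is honest, times the total stake of the parties who can never be the only honest one. In particular, fully rational traders are safe from extortion if one of their witnesses is honest, even if the contract does not know which one and all the others can be bribed. When parties see only parts of the state and are honest independently, with probabilities strictly between 0 and 1, extortion can be eliminated if and only if each party can compute its own payment. In that case we give an exact formula for the amount the contract must be prepared to burn. Our contracts are deterministic and keep no secrets.

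## 1. Introduction

***Off-chain Facts.*** Many payments depend on events that a blockchain cannot observe: a parcel arrived, a flight was late, a supplier filled a tank. A smart contract can only ask the people involved and threaten to burn their deposits if they disagree. Our running example is the *sale*, in which Alice owes Bob $x$ if a good is delivered and nothing otherwise.

***Auxiliary Contracts.*** The people who answer the contract can also write contracts of their own. Goharshady [1] showed that Bob can use them to bind himself to a false claim, after which a rational Alice gives in. Under his axioms, every escrow needs irrational parties, needs a third party, or enables extortion. He called this an *incontractability* result. It leaves open what is contractable. How much irrationality is enough, and whose? How far must a third party be trusted? What do these escapes cost?

***Arbiters and Juries.*** Schwartzbach's escrow [2] uses an arbiter that is assumed to be right more often than wrong. Landis and Schwartzbach [4] prove that it resists commitments in the model of [3], and ask for techniques to design such mechanisms. Replacing the arbiter by a vote invites conditional bribes [5]. Proposed defenses make corruption expensive, through the value of future queries [6] or through penalties on participants caught deviating [7]. We consider a single transaction, with no verifiable evidence and no bound on the attacker's capital.

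***A Chance of Honesty.*** A small probability of non-strategic behavior can change the equilibria of a game [8]. This idea has been used in rational cryptography [9] and, closest to our setting, in the digital court of Matsushima and Noda [10]. Their court has a unique equilibrium given a positive fraction of behavioral agents, and judges correctly if honest agents are more likely than dishonest ones. We ask for a guarantee that survives when the players surround the mechanism with any game of threats, commitments and side payments.

***Our Contribution.*** We study risk-neutral parties without budget limits. Each is privately either *honest*, meaning that it follows the protocol and ignores everything else, or *rational*. A contract is *faithful* if its protocol makes the intended payments and is an equilibrium in every state. Let $f_i(\theta)$ be the intended payment to party $i$ in state $\theta$, and let $\mu_\theta(H)$ be the probability that the set of honest parties is exactly $H$.

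- **The exact amount of extortion (Theorem 1).** Suppose that everyone sees the state. For every prior, however correlated, the least extortion allowed by a faithful contract in state $\theta$ is
$$\mu_\theta(\emptyset)\sum_{i:\ \mu_\theta(\{i\})=0}\Big(f_i(\theta)-\min_{\theta'}f_i(\theta')\Big).$$
- **One honest witness is enough.** It follows that fully rational traders need neither a trusted arbiter nor an honest majority. If at least one witness of the delivery is honest, the sale admits no extortion, and the contract need never burn more than slightly above $x$.
- **The exact price of security (Theorem 2).** Suppose that each party sees part of the state and is honest independently with probability $p_i\in(0,1)$. A faithful contract without extortion exists if and only if each party's payment depends only on its own observation. We determine the optimal worst-case burn for every such rule.

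The lower bounds use one outside attacker who knows the state and runs a confidential auxiliary contract. They hold in every equilibrium of her attack. The upper bounds hold against every coalition of rational parties and outsiders.

***Borrowed Ideas.*** Our attack charges each party for avoiding a threat aimed at non-participants, as in Jehiel, Moldovanu and Stacchetti [11]. It makes participation dominant through payment promises, in the spirit of [12]. Our contracts pay increments of a conditional expectation, as in the balanced mechanisms of [13, 14]. The principle that private information obstructs corrupt bargains appears, for example, in [15].

## 2. Contracts on Off-chain Facts

### 2.1 Specification

***States and Payments.*** The parties are $N=\{1,\dots,n\}$, with $n\ge2$. The state $\theta$ lies in a finite set $\Theta\subseteq T_1\times\dots\times T_n$, and party $i$ observes $\theta_i$. Every element of $T_i$ occurs in some state. The facts are *shared* if each party's observation determines $\theta$, in which case we identify $T_i$ with $\Theta$.

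A *payment rule* is a map $f:\Theta\to\mathbb R^n$ with $\sum_i f_i(\theta)=0$. A *witness* is a party with $f_i\equiv0$. The sale has two shared states, with payments $(0,0)$ and $(-x,x)$ to Alice and Bob, and may have witnesses.

***Contracts.*** A contract is a finite extensive-form game among the parties. It may use randomness, secrets and many rounds. Each play ends with net payments $u_i$, and the *burn* $B=-\sum_i u_i$ must be nonnegative. For a possibly mixed strategy profile $s$, we write $u_i(s)$ and $B(s)$ for the expected values.

The contract comes with a *protocol*, which gives a possibly mixed strategy $h_i(t)$ for each $t\in T_i$. Write $h(\theta)=(h_i(\theta_i))_i$. The contract is *faithful* to $f$ if
$$u_i\big(s_i,h_{-i}(\theta)\big)\ \le\ u_i\big(h(\theta)\big)=f_i(\theta)\qquad\text{for all }\theta,\ i,\ s_i.\tag{1}$$
This is the property that the usual analysis of a double-deposit escrow aims to establish.

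### 2.2 Environments

An *environment* is a finite game with perfect recall that contains one run of the contract. Its players are the parties and any number of outsiders.

Nature draws $\theta$ from a distribution $\nu$ and then draws the honest set $H\subseteq N$ from $\mu_\theta$. The designer knows $\mu$. Each party learns its observation and its own type, and any player may receive further information about $\theta$. The rest of the game is arbitrary. It may include auxiliary contracts, counter-threats, private channels and miners who order transactions.

Player $j$ ends with $u_j+\tau_j$, where $\tau_j$ is its net side payment. For outsiders, $u_j=f_j=0$. We impose three axioms.

1. **Axiom of Conservation.** Side payments create no money: $\sum_j\tau_j\le0$.
2. **Axiom of Abstention.** A party can *abstain with* any contract strategy. It then plays that strategy, does nothing else, and has $\tau_i\ge0$. An honest party abstains with $h_i(\theta_i)$. An outsider can do nothing and have $\tau_j\ge0$.
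3. **Axiom of Private Types.** Given the state, a party's type affects the play only through that party's actions.

***Definition of Extortion.*** A strategy profile is *voluntary* for a party if its rational type, given any observation, expects at least as much as from any way of abstaining. It is voluntary for an outsider who expects at least zero. Every Bayes–Nash equilibrium is voluntary for all players.

The *gain* of player $j$ is $g_j=u_j+\tau_j-f_j(\theta)$. The gain of a coalition $K$ of players is $\mathbb E\sum_{j\in K\setminus H}g_j$. The *extortion* $X(\nu)$ of a contract is the supremum of this gain over all environments with state distribution $\nu$, all coalitions $K$, and all profiles that are voluntary for the players outside $K$. The coalition need not play a best response, so it has full commitment power.

A contract is *extortion-free* if $X(\nu)=0$ for every $\nu$. A rule is *contractable* if it has a faithful, extortion-free contract.

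## 3. The Enrollment Attack

### 3.1 A Particular Attack on the Sale

We begin with an informal example. The good was not delivered, and Alice is certainly rational. An outsider, Mallory, invites all parties to hand control of their seats in the escrow to an auxiliary contract. If Alice is the only one to refuse, all other seats will act as though the good had arrived.

The escrow cannot distinguish this from a true delivery that Alice alone denies, so it must charge her at least $x$. If all rational parties enroll, the threat is available exactly when nobody is honest. Alice will therefore pay up to $\mu_\theta(\emptyset)\,x$ to enroll. Since she always enrolls, Mallory never carries out the threat.

If Alice might be honest, Mallory must sometimes carry it out. We now account for that cost in general.

### 3.2 A General Attack on any Contract

A *fallback* $\sigma$ gives a mixed contract strategy $\sigma_i(t)$ for every $i$ and every $t\in T_i$. For a state $\theta$, a set $H\subseteq N$ and strategies $a$ of the parties outside $H$, define
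$$
\begin{aligned}
\Psi(\theta,H,a,\sigma)={}&\mu_\theta(H)\sum_{j\notin H}\big[u_j(h_H,a)-f_j(\theta)\big]\\
&+\sum_{i\in H}\mu_\theta(H\setminus i)\,\big[f_i(\theta)-u_i(\sigma_i,h_{H\setminus i},a)\big].
\end{aligned}\tag{2}
$$
Here $h_i$ and $\sigma_i$ are evaluated at $\theta_i$. This is the value to Mallory of playing $a$ when exactly $H$ stays out. The first line is the result of actually doing so. The second is the ransom that the threat supports. Set
$$Y(\nu)=\min_\sigma\sum_\theta\nu(\theta)\sum_{H\subseteq N}\max_a\Psi(\theta,H,a,\sigma).$$
We show that Mallory can earn arbitrarily close to $Y(\nu)$.

***Choosing the Threats.*** A *plan* $\pi$ gives a distribution $\pi_{\theta,H}$ over pure profiles $a$ for each pair $(\theta,H)$. Let
$$\Phi(\pi,\sigma)=\sum_\theta\nu(\theta)\sum_H\mathbb E_{a\sim\pi_{\theta,H}}\Psi(\theta,H,a,\sigma).$$
Both arguments range over products of simplices. The function is affine in $\pi$. It is also affine in $\sigma$, because each term of (2) involves at most one $\sigma_i(t)$. By the minimax theorem, some plan $\pi$ has $\Phi(\pi,\sigma)\ge Y(\nu)$ for all $\sigma$. Fix this plan.

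***The Auxiliary Contract.*** Let $U>0$ bound all $|u_i|$, and let $0<\delta<1/n$. Mallory knows $\theta$. The parties know only their own observations and types.

Each party privately either stays out or enrolls. An enrolling party $i$ names a contract strategy $s_i$ and hands over its seat, including the seat's net payment. Let $O$ be the set that stays out. The auxiliary contract secretly does one of the following.

- With probability $1-n\delta$, it draws $a\sim\pi_{\theta,O}$ and plays it in the enrolled seats.
- For each $i$, with probability $\delta$, it *audits* $i$. It draws $a\sim\pi_{\theta,O\cup i}$ and plays it in the seats outside $O\cup i$. If $i$ is enrolled, it plays $s_i$ in that seat.

Mallory pays every enrolled party $3n\delta U$. If an enrolled party $i$ is audited, she also pays it $u_i/\delta$, which may be negative.

***Every Rational Party Enrolls.*** Fix the other parties' strategies, and condition on $i$ being rational with observation $t$. Let $P(s)$ be the expected net payment of seat $i$ when it plays $s$ and $i$ is audited. This does not depend on whether $i$ enrolls.

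If $i$ stays out and plays $s$, its expected payment is $P(s)$ unless another party is audited. It therefore expects at most $P(s)+2n\delta U$. If it enrolls and names $s$, it expects $P(s)+3n\delta U$. Staying out is strictly dominated, so $O=H$ almost surely in every equilibrium.

***Mallory's Profit.*** In such an equilibrium, let $\sigma_i(t)$ be the distribution of the named strategy. Up to an error that tends to zero uniformly with $\delta$, Mallory collects
$$\sum_\theta\nu(\theta)\sum_H\mu_\theta(H)\,\mathbb E_{a\sim\pi_{\theta,H}}\sum_{j\notin H}u_j(h_H,a)$$
and pays
$$\sum_\theta\nu(\theta)\sum_H\sum_{i\in H}\mu_\theta(H\setminus i)\,\mathbb E_{a\sim\pi_{\theta,H}}u_i(\sigma_i,h_{H\setminus i},a).$$
In the second expression, $H$ is the honest set together with the audited party. The difference is $\Phi(\pi,\sigma)$, since the terms of (2) containing $f$ cancel when summed over $H$. The game is finite, so an equilibrium exists, and it is voluntary for all parties. Letting $\delta\to0$ gives $X(\nu)\ge Y(\nu)$.

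Finally, the maximum over pure $a$ is at least the value at any mixed $a$. Take $a=h_{N\setminus H}(\theta)$ in a faithful contract. By (1), the first line of (2) vanishes and the second is nonnegative. We have proved the following.

**Lemma 1.** *Every contract has $X(\nu)\ge Y(\nu)$. If the contract is faithful, then $\max_a\Psi(\theta,H,a,\sigma)\ge0$ for all $\theta$, $H$ and $\sigma$.*

## 4. The Ladder

When the parties' claims add up to a deficit, our contracts will usually pay all of them. The difficulty is to collect the deficit without giving anyone a profitable threat. We do this with a procedure that we call the *ladder*.

### 4.1 Specification of the Ladder

The ladder takes as input:

- a deficit $\Delta>0$ and a margin $\varepsilon>0$;
- speakers $1,\dots,r$, with parameters $p_i\in(0,1)$;
- a family of *consistent* sets of speakers, which is closed under subsets, contains all singletons, and does not contain the set of all speakers.

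For a set $W$ of speakers, let
$$\kappa(W)=\max\Big\{\sum_{i\in W}y_i\ :\ y\ge0,\ \ \sum_{i\in S}y_i\le1\text{ for every consistent }S\subseteq W\Big\},\tag{3}$$
and fix an optimal solution $y^W$. By duality, $\kappa(W)$ is the fractional number of consistent sets needed to cover $W$.

Extending a solution by zeros shows that $\kappa$ is monotone. If $W$ is consistent, then $\kappa(W)\le1$. Otherwise $|W|\ge2$ and $y_i=1/(|W|-1)$ is feasible, so $\kappa(W)>1$.

Let $R$ contain each speaker $i$ independently with probability $p_i$, and put
$$D=\frac{\Delta+\varepsilon}{\mathbb E\,(\kappa(R)-1)^+}.$$
The denominator is positive because $R$ may contain every speaker. The set $R$ is used only to calculate payments, and the contract never samples it.

The speakers answer publicly and in order. Each either *insists* or *withdraws*, and silence counts as withdrawal. Let $W$ be the set that insists, and define
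$$V_i=D\cdot\mathbb E\Big[(\kappa(R)-1)^+\ \Big|\ R\cap\{1,\dots,i\}=W\cap\{1,\dots,i\}\Big].$$
Speaker $i$ receives $V_i-V_{i-1}$. In addition, if $W$ is inconsistent, each $i\in W$ pays the *penalty* $d_i=D\,y_i^W$. All other penalties are zero.

***Three Properties.*** Write the increment $V_i-V_{i-1}$ as a *bonus* $b_i$ if $i$ insists, and as $-c_i$ if it withdraws, where $c_i$ is its *fee*. Both numbers are determined before $i$ answers. The value $V_{i-1}$ is the average of the two possible values of $V_i$ with weights $p_i$ and $1-p_i$. Together with monotonicity, this gives
$$b_i,c_i\ge0,\qquad p_i\,b_i=(1-p_i)\,c_i.\tag{4}$$

The increments telescope from $V_0=\Delta+\varepsilon$ to $V_r=D(\kappa(W)-1)^+$. If $W$ is consistent, the ladder collects $V_0$. Otherwise it collects $V_0-D(\kappa(W)-1)+D\kappa(W)=V_0+D$. After covering the deficit, it burns
$$B=\varepsilon+D\cdot\mathbf 1[W\text{ is inconsistent}].\tag{5}$$

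Lastly, the constraints in (3) give
$$\sum_{i\in S}d_i\le B-\varepsilon\qquad\text{for every consistent }S\subseteq W.\tag{6}$$

These properties have a simple meaning. By (6), penalties on truthful speakers are covered by the burn, so nobody can pocket them. By (4), the fee with which an attacker can threaten a rational speaker is balanced by the bonus owed when that speaker turns out to be honest.

### 4.2 Game-theoretic Analysis

Consider a contract that runs at most one ladder and pays $f(\theta)$ when everyone follows the protocol. Let $L$ be the event that the ladder runs. Set $b_i=c_i=d_i=0$ for parties who are not speakers. Suppose that three conditions hold.

- **(a)** In every play, a party that follows the protocol has $u_i\ge f_i(\theta)+b_i-d_i$.
- **(b)** In every play, the penalties of the parties that follow the protocol sum to at most $B-\varepsilon\mathbf 1_L$.
- **(c)** There are numbers $\lambda_i\ge0$, which may depend on $\nu$, with the following property. In every environment and profile, the rational type of $i$ can switch to an abstaining strategy, depending only on $\theta_i$, under which
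$$\mathbb E\big[\mathbf 1_{i\notin H}\,g_i\big]\ \ge\ -\mathbb E\big[\mathbf 1_{i\in H}\,b_i\big]-\lambda_i.$$

The right side in (c) is unaffected by the switch, since it concerns plays in which $i$ is honest.

***Faithfulness.*** If only $j$ deviates from the protocol, then (a) and (b) give
$$u_j=-B-\sum_{i\ne j}u_i\le-\sum_{i\neq j}f_i(\theta)=f_j(\theta).$$

***Extortion.*** Take a profile that is voluntary outside a coalition $K$. By conservation, all gains sum to at most $-B$. By (a) and (b), the honest parties together expect to gain at least
$$\sum_i\mathbb E[\mathbf 1_{i\in H}b_i]-\mathbb E B+\varepsilon\Pr(L).$$
By (c), the rational parties outside $K$ together expect to gain at least
$$-\sum_i\mathbb E[\mathbf 1_{i\in H}b_i]-\sum_i\lambda_i.$$
We may sum over all parties here because each subtracted term is nonnegative. Outsiders not in $K$ expect at least zero. Hence the gain of $K$ is at most $\sum_i\lambda_i-\varepsilon\Pr(L)$.

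***Equilibria.*** Suppose that all $\lambda_i$ vanish, and apply this bound to an equilibrium with $K=\emptyset$. It gives $\Pr(L)=0$, so bonuses and penalties vanish almost surely. By (a) and (c), every player's expected gain is then nonnegative. These gains sum to at most zero, so all are zero. This proves the following.

**Lemma 2.** *Under (a)–(c), the contract is faithful and $X(\nu)\le\sum_i\lambda_i$. If all $\lambda_i=0$, then in every Bayes–Nash equilibrium of every environment, the ladder almost surely does not run and each party's expected payoff is $\mathbb E f_i(\theta)$.*

## 5. Shared Facts: The Exact Amount of Extortion

In this section the facts are shared and the priors $\mu_\theta$ are arbitrary. Let
$$Z_\theta=\{i:\mu_\theta(\{i\})=0\},\qquad w_i(\theta)=f_i(\theta)-\min_{\theta'}f_i(\theta').$$
The set $Z_\theta$ contains the parties who are never the only honest one in state $\theta$. We call $w_i(\theta)$ the *stake* of $i$.

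### 5.1 Extortion Attack

Fix a faithful contract, a fallback $\sigma$, a state $\theta$ and a party $i\in Z_\theta$. Let $\theta'$ minimize $f_i$. In (2), take $H=\{i\}$ and $a=h_{-i}(\theta')$. The first line vanishes. Applying (1) in state $\theta'$ gives
$$\Psi=\mu_\theta(\emptyset)\Big[f_i(\theta)-u_i\big(\sigma_i(\theta),h_{-i}(\theta')\big)\Big]\ \ge\ \mu_\theta(\emptyset)\,w_i(\theta).$$
All remaining maxima in $Y(\nu)$ are nonnegative. Lemma 1 therefore yields
$$X(\nu)\ \ge\ \sum_\theta\nu(\theta)\,\mu_\theta(\emptyset)\sum_{i\in Z_\theta}w_i(\theta).\tag{7}$$

### 5.2 Specification of an Optimal Contract

Fix $\varepsilon>0$. Choose $q\in(0,1)$ small enough that
$$q\,\mu_\theta(\emptyset)\le(1-q)\,\mu_\theta(\{i\})\qquad\text{for all }\theta\text{ and all }i\notin Z_\theta.\tag{8}$$
The contract has four public steps.

1. **Reports.** Each party reports a state $m_i$, and a missing report is replaced by a fixed default. Its *claim* is $f_i(m_i)$. Let $\Delta=\sum_i f_i(m_i)$. If $\Delta\le0$, each party receives its claim plus $|\Delta|/n$, and the contract stops.
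2. **Representatives.** The parties who reported $\theta'$ form the *camp* of $\theta'$. Its *anchor* is its lowest-numbered member outside $Z_{\theta'}$, if there is one. Anchors do not act in this step, and every other party may *volunteer*. A camp is represented by its lowest-numbered volunteer or, if it has none, by its anchor. A camp with neither is unrepresented.
3. **Uncontested settlement.** If only the camp of $\theta'$ is represented, the contract pays $f(\theta')$ and stops. If no camp is represented, it pays according to a fixed default state and stops.
4. **Contested settlement.** Otherwise, every party receives its claim. The two lowest-numbered representatives play a ladder with deficit $\Delta$, margin $\varepsilon$, and both parameters equal to $q$. The pair is the only inconsistent set.

The protocol is to report the true state, to volunteer when permitted, and to insist when asked.

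### 5.3 Game-theoretic Analysis

If everyone follows the protocol, Step 1 pays $f(\theta)$. We check the conditions of Lemma 2, with $\theta$ the true state.

***Conditions (a) and (b).*** A party that follows the protocol is either an anchor or a volunteer, so the camp of $\theta$ is represented. The party receives at least $f_i(\theta)$ in Step 1, exactly $f_i(\theta)$ in Step 3, and $f_i(\theta)+b_i-d_i$ in Step 4. This is (a).

All such parties belong to one camp, so at most one of them is a speaker. Thus (6) gives (b).

***Condition (c).*** Let the rational type of $i$ abstain with the following strategy: report $\theta$, do not volunteer, and withdraw if asked. We condition on $\theta$ and bound its expected loss relative to $f_i(\theta)$.

*Case 1: $i\in Z_\theta$.* The party is never a representative. It can lose only in Step 3, and only if its camp is unrepresented. This requires $H=\emptyset$. The contract then pays according to some state, so the loss is at most $w_i(\theta)$. The expected loss is at most $\mu_\theta(\emptyset)w_i(\theta)$.

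*Case 2: $i\notin Z_\theta$.* Its camp has an anchor and is therefore represented. The party can lose only by being a speaker and paying $c_i$. For this to happen, it must be the anchor and nobody in its camp may volunteer. Any honest party would have volunteered in that camp, so again $H=\emptyset$.

Compare such a play with the one in which $H=\{i\}$, keeping the state and all other random choices fixed. Party $i$ makes the same report in both plays. As the anchor, it does nothing in Step 2. By the Axiom of Private Types, the plays coincide until its turn in the ladder, so they have the same $b_i$ and $c_i$. By (4) and (8), the expected loss is at most
$$
\begin{aligned}
\mu_\theta(\emptyset)\,\mathbb E\big[c_i\mid\theta,H=\{i\}\big]
&=\mu_\theta(\emptyset)\,\frac{q}{1-q}\,\mathbb E\big[b_i\mid\theta,H=\{i\}\big]\\
&\le\mu_\theta(\{i\})\,\mathbb E\big[b_i\mid\theta,H=\{i\}\big]\\
&\le\mathbb E\big[\mathbf 1_{i\in H}\,b_i\mid\theta\big].
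\end{aligned}
$$

Averaging over states gives (c) with
$$\lambda_i=\sum_{\theta:\ i\in Z_\theta}\nu(\theta)\,\mu_\theta(\emptyset)\,w_i(\theta).$$
The bound of Lemma 2 now matches (7), which proves our first theorem.

**Theorem 1.** *In the model of Section 2, suppose that the facts are shared. For every payment rule and all priors $\mu_\theta$, the minimum of $X(\nu)$ over faithful contracts is*
$$\sum_\theta\nu(\theta)\,\mu_\theta(\emptyset)\sum_{i:\ \mu_\theta(\{i\})=0}\Big(f_i(\theta)-\min_{\theta'}f_i(\theta')\Big).$$
*One deterministic public contract attains it for every $\nu$. In particular, $f$ is contractable if and only if, in each state, either somebody is certain to be honest, or every party with a positive stake has a positive probability of being the only honest party.*

Here "somebody is certain to be honest" means $\mu_\theta(\emptyset)=0$. It need not be the same party in every draw.

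***Consequences for the Sale.***

- **No honesty.** If everyone is rational, the optimal extortion is $x$, however many witnesses there are. This matches the two-party conclusion of [1].
- **Unreliable witnesses.** If the traders are rational and each of $k$ witnesses is independently honest with probability $\gamma$, the optimum is exactly $(1-\gamma)^k x$. There is no threshold at $\gamma=1/2$.
- **One honest witness.** If at least one witness is always honest, the optimum is zero. Case 1 shows that anchors can then be omitted, so the contract needs no further knowledge of the prior. Taking $q\to1$ and $\varepsilon\to0$ in (5) brings the maximum burn arbitrarily close to $x$.
- **Correlated honesty.** Suppose there are no witnesses, and the traders are both honest with probability $\gamma$ and otherwise both rational. The optimum is $(1-\gamma)x$. If they are instead honest independently, with any probabilities in $(0,1)$, it is zero.

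An honest minority suffices because the contract does not have to identify the truth. In a contested settlement, it pays both claims and recovers the difference through the ladder.

## 6. Partly Observed Facts: The Exact Price of Security

We now allow any $\Theta\subseteq T_1\times\dots\times T_n$. Party $i$ is honest with probability $p_i\in(0,1)$, independently of the state and of the other parties.

Call $f$ *local* if $f_i(\theta)$ depends only on $\theta_i$. For a local rule and a vector of reports $m\in\prod_iT_i$, let $\Delta(m)=\sum_if_i(m_i)$. A set $S\subseteq N$ is *$m$-consistent* if some state agrees with $m$ on $S$. Let $\kappa_m$ be given by (3) for this family.

If $\Delta(m)>0$, then $m\notin\Theta$, so the family meets the requirements of Section 4.1. Define
$$\Lambda=\max_{m:\ \Delta(m)>0}\ \frac{\Delta(m)}{\mathbb E\,(\kappa_m(H)-1)^+},\tag{9}$$
with $\Lambda=0$ if there is no such $m$.

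### 6.1 A Contract for any Local Rule

Each party publicly reports an observation $m_i$, with a default for silence, and receives its claim $f_i(m_i)$. If $\Delta(m)\le0$, the surplus is divided equally. Otherwise, all $n$ parties play a ladder with deficit $\Delta(m)$, margin $\varepsilon$, parameters $p_i$ and the $m$-consistent sets. The protocol is to report truthfully and to insist.

Truthful reports yield $f(\theta)$, and condition (a) is immediate. The parties that follow the protocol form a consistent subset of $W$, so (6) gives (b).

For (c), let the rational type of $i$ abstain, report truthfully, and withdraw if asked. Keep the state, the other types and all random choices fixed. Until $i$ speaks in the ladder, the play is the same as when $i$ is honest. By independence and (4), its expected loss is at most
$$(1-p_i)\,\mathbb E[c_i\mid i\in H]=p_i\,\mathbb E[b_i\mid i\in H]=\mathbb E[\mathbf 1_{i\in H}b_i].$$
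Thus $\lambda_i=0$, and Lemma 2 shows that the contract is faithful and extortion-free. By (5), its maximum burn tends to $\Lambda$ as $\varepsilon\to0$.

If the true honesty probabilities exceed the parameters $p_i$, the expected fee falls below the expected bonus and the argument still applies. The designer therefore needs only lower bounds on them.

### 6.2 Matching Limits for any Contract

Take any faithful, extortion-free contract for a rule $f$, not assumed to be local. Let $\nu$ have full support. By Lemma 1, $Y(\nu)\le0$, while every maximum in its definition is nonnegative. Hence a single fallback $\sigma$ satisfies $\Psi(\theta,H,a,\sigma)\le0$ for all $\theta$, $H$ and $a$, including mixed $a$.

Divide (2) by $\mu(H)>0$. For $i\in H$, we have $\mu(H\setminus i)/\mu(H)=(1-p_i)/p_i$. Also,
$$\sum_{j\notin H}\big[u_j(h_H,a)-f_j(\theta)\big]=-B(h_H,a)+\sum_{i\in H}\big[f_i(\theta)-u_i(h_H,a)\big].$$
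Define the mixed strategy $z_i(t)=p_ih_i(t)+(1-p_i)\sigma_i(t)$. The inequality $\Psi\le0$ becomes
$$\sum_{i\in H}\frac{f_i(\theta)-u_i\big(z_i(\theta_i),h_{H\setminus i},a\big)}{p_i}\ \le\ B(h_H,a).\tag{10}$$

***The Rule Must Be Local.*** Suppose that $\theta_i=\theta'_i$. Apply (10) with $H=\{i\}$ and $a=h_{-i}(\theta')$. The right side is $B(h(\theta'))=0$. Together with (1), this gives
$$f_i(\theta)\le u_i\big(z_i(\theta_i),h_{-i}(\theta')\big)\le f_i(\theta').$$
Exchanging the two states gives equality.

***The Burn Must Reach $\Lambda$.*** Fix $m$ with $\Delta(m)>0$. For $W\subseteq N$, let $s^W$ be the profile in which party $i$ plays $h_i(m_i)$ if $i\in W$ and $\sigma_i(m_i)$ otherwise. Put
$$v_i(W)=\frac{f_i(m_i)-u_i\big(z_i(m_i),s^W_{-i}\big)}{p_i}.$$

Let $S\subseteq W$ be $m$-consistent, and choose a state that agrees with $m$ on $S$. Applying (10) in that state, with $H=S$ and $a=s^W_{N\setminus S}$, gives
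$$\sum_{i\in S}v_i(W)\le B(s^W).$$
Subsets of consistent sets are consistent, so the same holds with each $v_i(W)$ replaced by its positive part.

If $B(s^W)>0$, the vector $\big(v_i(W)^+/B(s^W)\big)_{i\in W}$ is therefore feasible in (3). If $B(s^W)=0$, the singleton constraints give $v_i(W)\le0$ for all $i\in W$. In both cases,
$$\sum_{i\in W}v_i(W)\le\kappa_m(W)\,B(s^W).\tag{11}$$

Now draw $W$ by including each $i$ independently with probability $p_i$. The value $v_i(W)$ does not depend on whether $i\in W$, and averaging $s_i^W$ over that choice gives $z_i(m_i)$. Hence
$$\mathbb E\big[\mathbf 1_{i\in W}v_i(W)\big]=p_i\,\mathbb E\,v_i(W)=f_i(m_i)-\mathbb E\,u_i(s^W).$$
Summing over $i$, the left side of (11) has expectation $\Delta(m)+\mathbb E\,B(s^W)$. If the contract never burns more than $B_{\max}$, it follows that
$$\Delta(m)\le\mathbb E\big[(\kappa_m(W)-1)\,B(s^W)\big]\le B_{\max}\,\mathbb E\,(\kappa_m(W)-1)^+.$$
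Since $W$ has the distribution of $H$, we obtain $B_{\max}\ge\Lambda$. With Section 6.1, this proves our second theorem.

**Theorem 2.** *In the model of Section 2, suppose that each party $i$ is honest with probability $p_i\in(0,1)$, independently of the state and of the others.*

1. *A payment rule is contractable if and only if it is local.*
2. *For a local rule, the infimum of the maximum burn over faithful, extortion-free contracts is the number $\Lambda$ in (9).*
3. *Deterministic public contracts, in which each party sends at most one report and one further bit, approach this infimum. In every Bayes–Nash equilibrium of every environment, they almost surely burn nothing and give each party the expected payoff $\mathbb E f_i(\theta)$.*

***The Sale with Witnesses.*** Let Alice and Bob be honest with probabilities $\alpha$ and $\beta$, and let $Q$ be the probability that no witness is honest. A deficit arises exactly when Alice denies delivery and Bob asserts it, and it equals $x$.

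Here $\kappa_m(H)$ is the number of camps that meet $H$. The denominator in (9) is thus
$$\big(1-(1-\alpha)z\big)\big(1-(1-\beta)Q/z\big),$$
where $z\in[Q,1]$ is the probability that no witness on Alice's side is honest. This expression is concave in $z$, and both endpoints occur. Evaluating there gives
$$\Lambda=\frac{x}{Q\,\alpha\beta+(1-Q)\min(\alpha,\beta)}.$$
Without witnesses, the price is $x/(\alpha\beta)$. Independent, unreliable witnesses lower it toward $x/\min(\alpha,\beta)$, and no further.

***Pooled Goods.*** Suppose that $n$ parties exchange a commodity through a common tank. Party $i$ sees only its own contribution $\theta_i\in\{-1,0,1\}$. The contributions sum to zero, $f_i=x\theta_i$, and every $p_i$ equals $p$.

For $m=(1,0,\dots,0)$, every proper subset of $N$ is consistent and $\kappa_m(N)=n/(n-1)$. Therefore
$$\Lambda\ge\frac{(n-1)\,x}{p^{\,n}}.$$
This rule is contractable, but for fixed $p$ the deposits must grow exponentially with the number of parties.

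***Assumptions.*** The following points delimit both theorems.

- **Honesty.** An honest party follows the protocol whatever it is offered. We bound the attackers' profit. An attacker willing to lose money can still make an honest speaker pay a penalty.
- **Capital.** Players are risk-neutral and can fund any deposit, including those needed for Mallory's audits. Theorem 2 optimizes the burn, which is a lower bound on the total deposit. We ignore transaction fees, the cost of locking funds and the cost of computing the payments.
- **Access and confidentiality.** The upper bounds require that messages reach the contract before their deadlines, and they need no secrecy. The lower bounds use an auxiliary contract that can hold seats and hide its enrollment and random choices. It does not read the main contract's secrets.
- **Faithfulness.** The optimality claims range over contracts satisfying (1).
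- **Settlement.** The parties have already joined, and the state is given. Theorem 1 lets honesty depend on the state, so non-delivery may reveal that Bob is rational. Bargaining over whether to deliver is outside the model.

## 7. Conclusion

We gave an exact form to the choice between irrationality, extortion and trust identified in [1], for faithful contracts among risk-neutral parties. For shared facts, the unavoidable extortion depends only on the probability that nobody is honest and on the stakes of those who are never honest alone. One unidentified honest witness can therefore replace a trusted arbiter. For partly observed facts and independent honesty probabilities in $(0,1)$, the contractable rules are exactly the local ones, and a fractional covering number determines their price. The combination of partial observation with correlated honesty remains open.
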